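# A SHORT PROOF OF THE CONVERGENCE OF VISCOSITY SCHEMES FOR UNIFORMLY ASYMPTOTICALLY REGULAR SEMIGROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jung proved that the implicit and explicit viscosity schemes converge strongly, under the usual conditions on the parameters, for a uniformly asymptotically regular nonexpansive semigroup with a common fixed point on a closed convex subset of a reflexive Banach space with a weakly sequentially continuous duality mapping. We give a short, self-contained proof of both theorems. The basic inequality for the implicit scheme is shown to hold at every asymptotic fixed point, so a weak limit need not be identified as a fixed point before strong convergence is proved. The demiclosedness principle, Opial's condition and the subdifferential inequality are not used.

**Key Words and Phrases:** Viscosity scheme, nonexpansive semigroup, asymptotic fixed point, duality mapping, variational inequality.

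**2020 Mathematics Subject Classification:** 47H20, 47H09, 47J26.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Banach space $E$, and $f:C\to C$ is a *contraction*, that is, a mapping with a Lipschitz constant $k\in(0,1)$. A *nonexpansive semigroup* on $C$ is a family $\{T(t):t\ge0\}$ of $1$-Lipschitz self-mappings of $C$ with continuous orbits, $T(0)=I$ and $T(s+t)=T(s)T(t)$. We write $F$ for its set of common fixed points. The *implicit* and *explicit viscosity schemes* are

$$x_t=\lambda_tf(x_t)+(1-\lambda_t)T(t)x_t,\qquad t>0, \tag{1.1}$$

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T(t_n)x_n,\qquad n\ge0, \tag{1.2}$$

where $\lambda_t,\alpha_n\in(0,1)$, $t_n\ge0$ and $x_0\in C$. Banach's contraction principle shows that (1.1) determines $x_t\in C$ uniquely.

For a single mapping and constant $f$, these schemes go back to the 1967 papers of Browder [4] and Halpern [6]. Moudafi [9] introduced the contraction in 2000, and Xu [18] treated uniformly smooth spaces in 2004. Semigroup versions with constant $f$ were studied between 2002 and 2005 by Benavides, López Acedo and Xu [2], Suzuki [15], and Aleyner and Reich [1]. In 2007, Suzuki [16] showed how to deduce viscosity theorems from the case of constant $f$, which must then be proved separately. In 2008, Song and Xu [14] treated (1.1) and (1.2) for uniformly asymptotically regular semigroups in reflexive, strictly convex spaces with a uniformly Gâteaux differentiable norm.

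In 2010, Jung [7, Theorems 3.1 and 3.3] proved the convergence of both schemes for such semigroups, with $F\ne\emptyset$, in reflexive spaces with a weakly sequentially continuous duality mapping. His conditions on the parameters are $\lambda_t\to0$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $t_n\to\infty$. Closely related results for sequences of mappings are due to Song [13] and to Razani and Homaeipour [10].

Jung's proof first places weak cluster points in $F$ by the demiclosedness principle, and then applies an inequality established for points of $F$. In these spaces, demiclosedness is usually derived from Opial's condition, which must itself be derived from the weak continuity of the duality mapping. Opial's condition plays the same part in the proof given by Colao et al. [5, Theorem 3.1] for a related implicit scheme.

In this paper we prove Jung's two theorems without that chain of results. We establish the inequality directly on the set $W\supset F$ of asymptotic fixed points, to which the weak cluster points belong by the triangle inequality. Strong convergence of (1.1) follows, and the limit is fixed by continuity alone. The limit also satisfies the variational inequality on all of $W$, which is what the explicit scheme requires. Besides the contraction principle, we use only two outside facts: closed convex sets are weakly closed, and bounded sequences in a reflexive space have weakly convergent subsequences.

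Several ingredients are borrowed. The order of the two theorems, the estimate in Lemma 2.1, and the boundedness and uniqueness arguments are standard and appear in [7]. Passing to weak limits in a monotonicity inequality is the method of Minty [8] and Browder [3]. Shioji and Takahashi [12] compared a point of the implicit curve with a sequence of approximate fixed points in their study of Halpern's iteration. The term "asymptotic fixed point" is Reich's [11]. Our last step is the usual product argument behind recursion lemmas such as that of Xu [17].

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. A *gauge* is a continuous, strictly increasing, unbounded function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$. The associated *duality mapping* $J_\varphi$ from $E$ to $E^*$ is specified by

$$\langle x,J_\varphi(x)\rangle=\|x\|\varphi(\|x\|),\qquad \|J_\varphi(x)\|=\varphi(\|x\|).$$

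It is *weakly sequentially continuous* if it is single-valued and $z_n\rightharpoonup z$ implies that $J_\varphi(z_n)$ tends weak\* to $J_\varphi(z)$. We assume this from now on. Then $J_\varphi(-x)=-J_\varphi(x)$. Since $J_\varphi$ is bounded on bounded sets,

$$v_n\to v,\quad z_n\rightharpoonup z\quad\Longrightarrow\quad\langle v_n,J_\varphi(z_n)\rangle\to\langle v,J_\varphi(z)\rangle. \tag{2.1}$$

If $S:C\to C$ is $L$-Lipschitz, then $\langle Sx-Sy,J_\varphi(x-y)\rangle\le L\|x-y\|\varphi(\|x-y\|)$, that is,

$$\langle(I-S)x-(I-S)y,J_\varphi(x-y)\rangle\ge(1-L)\|x-y\|\varphi(\|x-y\|). \tag{2.2}$$

We call the semigroup *uniformly asymptotically regular* (u.a.r.) if

$$\lim_{t\to\infty}\ \sup_{x\in K}\|T(s)T(t)x-T(t)x\|=0 \tag{2.3}$$

for every $s\ge0$ and every bounded $K\subset C$. In [7] the limit is also required to be uniform in $s$. We shall not need this.

Let $W$ be the set of *asymptotic fixed points* of the semigroup, that is, of weak limits of sequences $\{y_n\}\subset C$ such that

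$$y_n-T(s)y_n\to0\quad\text{for every }s\ge0. \tag{2.4}$$

Constant sequences show that $F\subset W$, and $W\subset C$ because $C$ is weakly closed.

One lemma serves both schemes.

**Lemma 2.1.** *Suppose that the semigroup is u.a.r. and $F\neq\emptyset$. Let $\{u_n\}\subset C$ be bounded, let $\alpha_n\in(0,1)$ tend to $0$, and let $t_n\to\infty$. Then*

$$y_n=\alpha_nf(u_n)+(1-\alpha_n)T(t_n)u_n$$

*satisfies (2.4). In particular, its weak subsequential limits lie in $W$ and its strong subsequential limits lie in $F$.*

**Proof.** The sequence $z_n=T(t_n)u_n$ is bounded because $F\ne\emptyset$, so $y_n-z_n=\alpha_n(f(u_n)-z_n)\to0$. By (2.3),

$$\|y_n-T(s)y_n\|\le2\|y_n-z_n\|+\|z_n-T(s)z_n\|\to0.$$

The last assertion follows from the definition of $W$ and the continuity of each $T(s)$. $\square$

## 3. Main results

We begin with the implicit scheme.

**Theorem 3.1.** *Suppose that $E$ is reflexive and has a weakly sequentially continuous duality mapping $J_\varphi$. Let $\{T(t):t\ge0\}$ be a u.a.r. nonexpansive semigroup on a nonempty closed convex set $C\subset E$, with $F\ne\emptyset$, and let $f:C\to C$ be a contraction. Then exactly one point $q=Q(f)\in F$ satisfies*

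$$\langle(I-f)q,J_\varphi(q-p)\rangle\le0 \tag{3.1}$$

*for all $p\in F$, and this point satisfies (3.1) for all $p\in W$. If $\lambda_t\in(0,1)$ and $\lambda_t\to0$ as $t\to\infty$, then the net (1.1) converges strongly to $q$ as $t\to\infty$.*

**Proof.** If $q,q'\in F$ both satisfy (3.1) on $F$, test each against the other and add. This gives $\langle(I-f)q-(I-f)q',J_\varphi(q-q')\rangle\le0$, so $q=q'$ by (2.2).

Now take any $\{\lambda_t\}$ as in the statement. Fix $t>0$ and $p\in W$, and choose $y_n\rightharpoonup p$ satisfying (2.4). By (2.2),

$$\langle(I-T(t))x_t-(I-T(t))y_n,J_\varphi(x_t-y_n)\rangle\ge0.$$

Letting $n\to\infty$ and using (2.1), we get $\langle(I-T(t))x_t,J_\varphi(x_t-p)\rangle\ge0$. Equation (1.1) says that $\lambda_t(I-f)x_t=-(1-\lambda_t)(I-T(t))x_t$. Hence

$$\langle(I-f)x_t,J_\varphi(x_t-p)\rangle\le0,\qquad t>0,\ p\in W. \tag{3.2}$$

Together with (2.2) for $S=f$, this yields

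$$(1-k)\|x_t-p\|\varphi(\|x_t-p\|)\le\langle f(p)-p,J_\varphi(x_t-p)\rangle,\qquad t>0,\ p\in W. \tag{3.3}$$

In particular $(1-k)\|x_t-p\|\le\|f(p)-p\|$. Since $W\ne\emptyset$, the net is bounded.

Every sequence $t_n\to\infty$ therefore has a subsequence along which $x_{t_n}$ converges weakly, say to $q$. Lemma 2.1, with $u_n=y_n=x_{t_n}$ and $\alpha_n=\lambda_{t_n}$, gives $q\in W$. So we may put $p=q$ in (3.3). Along the subsequence the right side tends to $0$ by (2.1), and thus $x_{t_n}\to q$. Now $q\in F$ by Lemma 2.1, and passing to the limit in (3.2) by (2.1) gives (3.1) for all $p\in W$. By uniqueness, $q$ does not depend on $\{t_n\}$. Hence the whole net converges to $q$. $\square$

**Remark 3.2.** (1) Theorem 3.1 contains Theorem 3.1 of [7].

(2) The equality $W=F$, which is what the demiclosedness principle supplies in [7], is used in neither of our proofs. It is a by-product: if $p\in W$ and $f\equiv p$, then (3.3) gives $x_t=p$ for all $t$, so $p=q\in F$.

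We turn to the explicit scheme.

**Theorem 3.3.** *Let $E$, $C$, $\{T(t):t\ge0\}$, $f$ and $q$ be as in Theorem 3.1. Suppose that $\alpha_n\in(0,1)$ and $t_n\ge0$ satisfy*

$$\alpha_n\to0,\qquad\sum_{n=0}^\infty\alpha_n=\infty,\qquad t_n\to\infty.$$

*Then, for every $x_0\in C$, the sequence (1.2) converges strongly to $q$.*

**Proof.** Put $c=1-k$, $v=f(q)-q$, $a_n=\|x_n-q\|$ and $b_n=\langle v,J_\varphi(x_{n+1}-q)\rangle$.

*Step 1: $\{x_n\}$ is bounded.* By (1.2),

$$\|x_{n+1}-q-\alpha_nv\|=\|\alpha_n(f(x_n)-f(q))+(1-\alpha_n)(T(t_n)x_n-q)\|\le(1-c\alpha_n)a_n. \tag{3.4}$$

Hence $a_{n+1}\le(1-c\alpha_n)a_n+\alpha_n\|v\|\le\max\{a_n,\|v\|/c\}$.

*Step 2: $\limsup b_n\le0$.* Choose a subsequence along which $b_n$ tends to its upper limit and $x_{n+1}$ converges weakly, say to $p$. Lemma 2.1, with $u_n=x_n$, gives $p\in W$. By (2.1) and Theorem 3.1,

$$\limsup_{n\to\infty}b_n=\langle v,J_\varphi(p-q)\rangle=\langle(I-f)q,J_\varphi(q-p)\rangle\le0.$$

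*Step 3: $a_n\to0$.* Given $\varepsilon>0$, choose $N$ with $b_n\le c\varepsilon\varphi(\varepsilon)$ for $n\ge N$. If $n\ge N$ and $a_{n+1}>\varepsilon$, apply the norm-one functional $J_\varphi(x_{n+1}-q)/\varphi(a_{n+1})$ to the vector in (3.4). This gives

$$a_{n+1}\le(1-c\alpha_n)a_n+\frac{\alpha_nb_n}{\varphi(a_{n+1})}\le(1-c\alpha_n)a_n+c\alpha_n\varepsilon.$$

Writing $r^+=\max\{r,0\}$, we obtain

$$(a_{n+1}-\varepsilon)^+\le(1-c\alpha_n)(a_n-\varepsilon)^+,\qquad n\ge N,$$

the case $a_{n+1}\le\varepsilon$ being trivial. Since $\sum\alpha_n=\infty$, we have $\prod_{n\ge N}(1-c\alpha_n)=0$. Thus $\limsup a_n\le\varepsilon$, and $\varepsilon$ was arbitrary. $\square$

**Remark 3.4.** (1) Theorem 3.3 contains Theorem 3.3 of [7].

(2) The proofs in [7] quote five lemmas. Three are not needed here: the demiclosedness principle, the subdifferential inequality for $\Phi(r)=\int_0^r\varphi$, and the norm-to-weak\* continuity of duality mappings when $E^*$ is strictly convex. The accretivity lemma is replaced by the one-line inequality (2.2), and the recursion lemma by the product estimate in Step 3. Neither $\Phi$ nor the normalized duality mapping enters our argument.

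(3) We did not use the semigroup law or the continuity of orbits. With the other hypotheses unchanged, both theorems therefore hold for any family $\{T(t):t\ge0\}$ of nonexpansive self-mappings of $C$ that has a common fixed point and satisfies (2.3). The choice $T(t)=T_{\lfloor t\rfloor}$ covers uniformly asymptotically regular sequences $\{T_n\}_{n\ge0}$; compare [10, 13].

## References

[1] A. Aleyner, S. Reich, *An explicit construction of sunny nonexpansive retractions in Banach spaces*, Fixed Point Theory Appl., **2005**(2005), 295-305.

[2] T.D. Benavides, G. López Acedo, H.K. Xu, *Construction of sunny nonexpansive retractions in Banach spaces*, Bull. Austral. Math. Soc., **66**(2002), 9-16.

[3] F.E. Browder, *Fixed point theorems for nonlinear semicontractive mappings in Banach spaces*, Arch. Ration. Mech. Anal., **21**(1966), 259-269.

[4] F.E. Browder, *Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces*, Arch. Ration. Mech. Anal., **24**(1967), 82-90.

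[5] V. Colao, L. Leuştean, G. López, V. Martín-Márquez, *Alternative iterative methods for nonexpansive mappings, rates of convergence and applications*, arXiv:0905.4836.

[6] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., **73**(1967), 957-961.

[7] J.S. Jung, *Convergence of viscosity iterative schemes for nonexpansive semigroups*, Fixed Point Theory, **11**(2010), 289-300.

[8] G.J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J., **29**(1962), 341-346.

[9] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl., **241**(2000), 46-55.

[10] A. Razani, S. Homaeipour, *Viscosity approximation to common fixed points of families of nonexpansive mappings with weakly contractive mappings*, Fixed Point Theory Appl., **2010**(2010), Article ID 476913.

[11] S. Reich, *A weak convergence theorem for the alternating method with Bregman distances*, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Marcel Dekker, New York, 1996, 313-318.

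[12] N. Shioji, W. Takahashi, *Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces*, Proc. Amer. Math. Soc., **125**(1997), 3641-3645.

[13] Y. Song, *Iterative approximation to common fixed points of a countable family of nonexpansive mappings*, Appl. Anal., **86**(2007), 1329-1337.

[14] Y. Song, S. Xu, *Strong convergence theorems for nonexpansive semigroup in Banach spaces*, J. Math. Anal. Appl., **338**(2008), 152-161.

[15] T. Suzuki, *On strong convergence to common fixed points of nonexpansive semigroups in Hilbert spaces*, Proc. Amer. Math. Soc., **131**(2003), 2133-2136.

[16] T. Suzuki, *Moudafi's viscosity approximations with Meir-Keeler contractions*, J. Math. Anal. Appl., **325**(2007), 342-352.

[17] H.K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc., **66**(2002), 240-256.

[18] H.K. Xu, *Viscosity approximation methods for nonexpansive mappings*, J. Math. Anal. Appl., **298**(2004), 279-291.
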